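\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dk}{\mathrm{d}_\mathrm{K}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\rev}[1]{\overline{#1}}

\title{\textbf{A Short Proof of the Classification of\\ $t$-Balanced Codes with the Kendall-$\tau$ Metric}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of at least two permutations of $n$ symbols is a $t$-balanced code if it has cardinality $n!/t!$ and minimum Kendall-$\tau$ distance greater than $\binom{t}{2}$. Jany and Ravagnani proved that there are no such codes for $3 \le t \le n$, and that those with $t=2$ are cosets of the alternating group. We give a short, self-contained proof of their theorem. It rests on the fact that a $t$-balanced code is closed under a simple move, namely a swap followed by the reversal of a suitable block. For $t \ge 3$, two such moves lead to a contradiction.
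\end{abstract}

\bigskip

\section{Introduction}

The Kendall-$\tau$ distance between two rankings of $n$ objects is the least number of exchanges of neighbouring objects that turns one ranking into the other. Codes for this distance protect data stored in flash memories by rank modulation~\cite{BM,JSB}.

Much of the literature concerns the largest size of a code with given minimum distance. Sphere-packing and Singleton-type bounds are given in~\cite{BM,JSB}, anticode bounds in~\cite{BE}, and spectral bounds in~\cite{AJMR}. In~\cite{JR}, Jany and Ravagnani show that a code of minimum distance greater than $\binom{t}{2}$ has at most $n!/t!$ codewords, and they call it \emph{$t$-balanced} when equality holds. Their main result says that no $t$-balanced code exists for $3 \le t \le n$, and that every $2$-balanced code is a coset of the alternating group. For $t \ge 3$, they study how puncturing affects inversions, determine $t+1$ codewords by induction, and estimate the distance between two of them. For $t=2$, they use a double induction. The case $t=2$ had also been stated, without proof and in terms of diameter perfect codes, by Buzaglo and Etzion~\cite[Thm~11]{BE}.

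In this paper, we prove the whole classification directly from the definition of the distance. After recalling one fact about sorting (Section~\ref{sec:codes}), we recover the bound of~\cite{JR} from the pigeonhole principle (Section~\ref{sec:averaging}). We then show that a swap followed by a block reversal takes codewords to codewords, and we apply this move twice (Section~\ref{sec:exist}). The argument is the same for all $t \ge 3$ and all $n$. It needs no puncturing, no induction on codes or codewords, and no check of small cases. Remark~\ref{rem:compare} compares it with the closest earlier arguments.

\section{Codes and the Kendall-$\tau$ Distance} \label{sec:codes}

This section fixes the terminology and proves the one estimate on distances that we use.

\begin{notation}
We write a permutation $\sigma \in \mbS_n$ as the word $[\sigma(1) \, \cdots \, \sigma(n)]$. The letters $a,b,c$ stand for single symbols, and $u,v,w$ for possibly empty words. Juxtaposition is concatenation, $|w|$ is the length of $w$, and $\rev{w}$ is $w$ read backwards. A \emph{swap} exchanges the entries in two adjacent positions of a word. The group of even permutations is $A_n$.
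\end{notation}

\begin{definition}
The \emph{Kendall-$\tau$ distance} $\dk(\sigma,\rho)$ is the least number of swaps that turns $\sigma$ into~$\rho$. As in~\cite{JR}, a \emph{code} is a set $\mC \subseteq \mbS_n$ of at least two permutations, its \emph{codewords}. The least distance between two distinct codewords is denoted by $\dk(\mC)$.
\end{definition}

The following is the classical analysis of bubble sort.

\begin{lemma} \label{lem:sort}
Let $w$ and $w'$ be orderings of the same $t$ distinct symbols. Then $w$ can be turned into $w'$ with at most $\binom{t}{2}$ swaps, and with fewer unless $w' = \rev{w}$.
\end{lemma}

\begin{proof}
Call a pair of symbols \emph{discordant} if the two words order it differently. As long as the words differ, some two neighbours in the first word are discordant. Swapping them repairs that pair and affects no other. Thus one swap per discordant pair suffices. There are $\binom{t}{2}$ pairs, and all of them are discordant only if $w' = \rev{w}$.
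\end{proof}

\section{Cubes and $t$-Balanced Codes} \label{sec:averaging}

In this section we reprove the averaging bound and the property of the codes attaining it that we need. Both are due to Jany and Ravagnani~\cite[Thms~3.8 and~4.2]{JR}, and the term ``cube'' is taken from~\cite[Rem.~3.11]{JR}. Throughout, $1 \le t \le n$.

\begin{definition}
Let $uv$ be a word of $n-t$ distinct symbols from $\{1,\ldots,n\}$. The \emph{$t$-cube} $[u * v]$ is the set of the $t!$ permutations in $\mbS_n$ that begin with $u$ and end with $v$.
\end{definition}

\begin{proposition} \label{prop:cubes}
Let $\mC \subseteq \mbS_n$ be a code with $\dk(\mC) > \binom{t}{2}$. Then $|\mC| \le n!/t!$. If equality holds, then every $t$-cube contains exactly one codeword.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sort}, a $t$-cube contains at most one codeword. For each fixed value of $|u|$, the $t$-cubes $[u * v]$ partition $\mbS_n$ into $n!/t!$ classes. Both statements follow.
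\end{proof}

\begin{definition}
A code $\mC \subseteq \mbS_n$ is \emph{$t$-balanced} if $\dk(\mC) > \binom{t}{2}$ and $|\mC| = n!/t!$.
\end{definition}

Since a code has at least two codewords, a $t$-balanced code can exist only if $n \ge t+1$.

\section{Nonexistence and Classification} \label{sec:exist}

We now determine the $t$-balanced codes for $t \ge 2$. The key observation is that when one swap takes a codeword into a new cube, the codeword of that cube must sit at the opposite corner.

\begin{lemma}[Swap and reverse] \label{lem:move}
Let $\mC \subseteq \mbS_n$ be a $t$-balanced code. Suppose that one swap turns $\sigma \in \mC$ into $[u \, w \, v]$, where $|w| = t$ and $\sigma \notin [u * v]$. Then $[u \, \rev{w} \, v] \in \mC$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:cubes}, the cube $[u * v]$ contains a codeword $[u \, w' \, v]$, which is not $\sigma$. If $w' \ne \rev{w}$, then by Lemma~\ref{lem:sort} its distance from $\sigma$ is at most $1 + \bigl(\binom{t}{2} - 1\bigr)$, contradicting $\dk(\mC) > \binom{t}{2}$.
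\end{proof}

The main result, which is~\cite[Thm~4.5]{JR}, follows by using this lemma twice.

\begin{theorem} \label{thm:main}
If $3 \le t \le n$, then $\mbS_n$ contains no $t$-balanced code.
\end{theorem}

\begin{proof}
Suppose that $\mC \subseteq \mbS_n$ is $t$-balanced. As $n \ge t+1$, we can write a codeword as $[a \, b \, c \, w \, v]$ with $|w| = t-2 \ge 1$. Consider the moves
\[
\begin{array}{ccccc}
[a \, b \, c \, w \, v] & \xrightarrow{\ \text{swap } a,b\ } & [b \; \underline{a \, c \, w} \; v] & \xrightarrow{\ \text{reverse}\ } & [b \, \rev{w} \, c \, a \, v], \\[8pt]
{[b \, \rev{w} \, c \, a \, v]} & \xrightarrow{\ \text{swap } c,a\ } & [\underline{b \, \rev{w} \, a} \; c \, v] & \xrightarrow{\ \text{reverse}\ } & [a \, w \, b \, c \, v].
\end{array}
\]
In each line, the underlined block has length $t$ and the swap changes an entry outside it. By Lemma~\ref{lem:move}, the first line ends in a codeword, and hence so does the second. The $t$-cube $[a * v]$ therefore contains the codewords $[a \, b \, c \, w \, v]$ and $[a \, w \, b \, c \, v]$. They are distinct because $w$ is not empty, which contradicts Proposition~\ref{prop:cubes}.
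\end{proof}

We illustrate the proof in the smallest case.

\begin{example}
Let $n=4$ and $t=3$. Starting from the identity, the two moves read
\[
[1234] \to [2\underline{134}] \to [2431] \to [\underline{241}3] \to [1423].
\]
So a $3$-balanced code containing $[1234]$ would contain $[1423]$, which is only two swaps away.
\end{example}

For $t=2$ the word $w$ is empty, and the two moves return to the starting point. Balanced codes do exist in this case. They are described by the next result; see~\cite[Thm~11]{BE} and~\cite[Thm~4.6]{JR}. The proof is the standard argument that a connected bipartite graph has only one bipartition.

\begin{theorem} \label{thm:two}
Let $n \ge 3$. The $2$-balanced codes in $\mbS_n$ are exactly the two cosets of $A_n$.
\end{theorem}

\begin{proof}
A swap changes the parity of a permutation, so both cosets are $2$-balanced. Conversely, let $\mC$ be $2$-balanced and fix $\sigma \in \mC$. Two permutations that differ by a swap form a $2$-cube, so exactly one of them is in $\mC$ by Proposition~\ref{prop:cubes}. Thus each swap changes both the parity and membership in $\mC$. Every permutation is reached from $\sigma$ by swaps, so $\mC$ consists of the permutations with the same parity as $\sigma$.
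\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:two} give the full classification of~\cite{JR}. We close the section by relating our argument to earlier ones.

\begin{remark} \label{rem:compare}
The idea that one codeword of a balanced code forces others comes from~\cite{JR}. In particular, our first move corresponds to the base case of Claim~1 in the proof of~\cite[Thm~4.5]{JR}. That proof goes on to compare $t-1$ further codewords with the \emph{original} one, which requires the weight estimate~\cite[Lem.~4.4]{JR}, an induction, and a final distance computation. What is new here is to restart from the codeword just found and to move at the opposite end. This makes those three steps unnecessary.

Another proof can be assembled from known bounds. A $(t+1)$-cube contains $t+1$ codewords of a $t$-balanced code, and these yield a code of size $t+1$ in $\mbS_{t+1}$ with minimum distance at least $\binom{t}{2}+1$. By~\cite[Thm~10]{BE}, a code in $\mbS_m$ with minimum distance greater than $\frac{2}{3}\binom{m}{2}$ has only two codewords. The inequality $\binom{t}{2}+1 > \frac{2}{3}\binom{t+1}{2}$ amounts to $(t-2)(t-3) > 0$, so this settles $t \ge 4$. It misses $t=3$, which needs a separate input, such as the fact that a code of minimum distance at least $4$ in $\mbS_4$ has at most three codewords (see for instance~\cite{AJMR}). The proof of Theorem~\ref{thm:main} uses neither result and has no exceptional case.
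\end{remark}

\section{Conclusion}

We derived the classification of $t$-balanced codes from two facts: such a code meets every $t$-cube exactly once, and reversal is the only rearrangement of $t$ symbols that can require $\binom{t}{2}$ swaps. The first fact relies on the code having exactly $n!/t!$ codewords. Our argument therefore does not address the problem, raised in~\cite{JR}, of deciding when there is a code $\mC \subseteq \mbS_n$ with $|\mC| > n!/t!$ and $\dk(\mC) = \binom{t}{2}$.

\end{document}
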